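# Second-order optimality conditions for perturbed problems with $C^{1,\alpha}$ data: a sharp dimension bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev and Ivanov showed that the second-order directional conditions which certify a local minimum for $C^{1,1}$ data certify only a parabolic local minimum for $C^1$ data. We determine how much of this gap survives perturbation. Let $n\ge2$ and $0\le\alpha<1$, and consider a problem in $\mathbf R^n$ with inequality constraints and $C^{1,\alpha}$ data. After almost every linear perturbation of the objective and shift of the constraints, the Karush–Kuhn–Tucker points which are parabolic local minimizers form a set of Hausdorff dimension at most $(n-1)(1-\alpha)$. This bound is sharp. We construct one $C^{1,\alpha}$ function $f$ such that, for every $g$ whose gradient is globally Hölder with an exponent above $\alpha$, the function $f+g$ has a set of stationary points of at least this dimension with the following properties. At each of them the second-order directional derivative is $+\infty$ in all nonzero directions and there is a strict local minimum along every nonconstant analytic arc, but there is no local minimum. Both results are proved for an arbitrary concave non-Lipschitz modulus of continuity of the gradient.

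*Keywords:* Nonsmooth optimization; Second-order directional derivatives; Parabolic local minimum; Generic perturbations; Hausdorff dimension

## 1. Introduction

Optimality conditions which examine one direction at a time are convenient, because they reduce a problem to functions of one variable. For a differentiable function $f$ they can be stated through the second-order directional derivative

$$f''(x,d)=\lim_{t\to+0}\frac2{t^2}\bigl(f(x+td)-f(x)-t\nabla f(x)d\bigr).$$

As in [9], we allow this limit to be infinite. Ben-Tal and Zowe [3] proved that, for $f\in C^{1,1}$, the conditions

$$\nabla f(x)=0,\qquad f''(x,d)>0\quad\text{for all }d\ne0 \tag{1}$$

imply that $x$ is a strict local minimizer. Ginchev and Ivanov [9] extended this result to problems with inequality constraints, and showed by an example that $C^{1,1}$ cannot be replaced by $C^1$. For $C^1$ data they obtained a weaker conclusion, which they called an isolated parabolic local minimum. Later papers recover a true local minimum by assuming $\ell$-stability at the point [2], by adding a first-order condition [12], or by passing to derivatives of Hadamard type [10].

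Another way to strengthen an optimality condition is to require it to work only for almost every problem in a family. This approach succeeds for smooth programs [11] and for semi-algebraic ones [6]. The counterexample in [9, Example 4] does not rule it out for (1). If a linear function $vx$ with $v_1\neq0$ is subtracted from the objective of that example, the result is smooth near each of its stationary points, and (1) is again sufficient. One could therefore hope that Hölder continuity of the gradient, together with a generic perturbation, closes the gap between parabolic and true local minima.

We show that it does not, and we find the exact size of the gap. We consider the problems

$$\text{Minimize}\quad f_0(x)-vx\quad\text{subject to}\quad x\in X,\quad f_i(x)\le b_i,\quad i=1,\dots,m, \tag{P$_{v,b}$}$$

where $X\subset\mathbf R^n$ is open, $n\ge2$, $m\ge0$, and $(v,b)\in\mathbf R^n\times\mathbf R^m$. For $C^{1,\alpha}$ data, $0\le\alpha<1$, and almost every $(v,b)$, we prove that the Karush–Kuhn–Tucker (KKT) points which are parabolic local minimizers have Hausdorff dimension at most $(n-1)(1-\alpha)$. We then construct an objective function for which this dimension is reached, for *every* $v$, by points which satisfy (1) with infinite second-order derivatives and are not local minimizers. The same function works for every perturbation with globally Lipschitz gradient. Such a function exists for every concave non-Lipschitz modulus of continuity of the gradient, for instance one that equals $r\log\log(1/r)$ near zero.

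Section 2 contains the upper bound. In Section 3 we construct the objective function and estimate its growth. Section 4 treats its perturbations and proves that the bound is sharp. Section 5 compares the results with earlier work.

## 2. An upper bound for the set of parabolic local minima

We first fix the terminology. Throughout, $n\ge2$, $B(x,r)$ is a closed Euclidean ball, and $e_1,\dots,e_n$ is the standard basis. Scalar products are written by juxtaposition. The letter $C$ denotes positive constants which may change from line to line.

Following [9], a feasible point $x$ of a problem with objective $\varphi$ is a *parabolic local minimizer* if, for all $d,z\in\mathbf R^n$,

$$\varphi(x+td+0.5t^2z)\ge\varphi(x)$$

for all sufficiently small $t>0$ for which $x+td+0.5t^2z$ is feasible. It is an *isolated parabolic local minimizer of order two* if $A\|td+0.5t^2z\|^2$ can be added to the right-hand side, with some $A=A(d,z)>0$. If the displayed inequality is required only for $z=0$, we call $x$ a *radial local minimizer*.

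A feasible point $x$ of (P$_{v,b}$) is a *KKT point* if $v=\nabla f_0(x)+\sum_i\lambda_i\nabla f_i(x)$ with $\lambda_i\ge0$, the sum being taken over the active constraints.

**Definition 1.** A *non-Lipschitz modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and

$$\Lambda(r):=\omega(r)/r\to+\infty\quad\text{as }r\to+0.$$

The class $C^{1,\omega}(X)$ consists of the functions $f\in C^1(X)$ for which an estimate $\|\nabla f(x)-\nabla f(y)\|\le L\omega(\|x-y\|)$ holds near each point of $X$, with a constant depending on the point.

We fix such a modulus. By concavity, $\Lambda$ is nonincreasing and $\omega(cr)\le c\,\omega(r)$ for $c\ge1$.

**Definition 2.** Let $\mathcal H_\omega^\sigma$ be the Hausdorff measure with gauge function $\Lambda(r)^{-\sigma}$. For $E\subset\mathbf R^n$ we put

$$\dim_\omega E=\inf\{\sigma>0\mid \mathcal H^\sigma_\omega(E)=0\}.$$

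The $\omega$-dimension of a countable union is the supremum of the $\omega$-dimensions of its members. For $\omega(r)=r^\alpha$, $0<\alpha<1$, the usual Hausdorff dimension is

$$\dim_HE=(1-\alpha)\dim_\omega E. \tag{2}$$

For $f\in C^{1,\omega}(X)$ write $\ell_x(y)=f(x)+\nabla f(x)(y-x)$. Let $R(f)$ be the set of all $x\in X$ which are radial local minimizers of $f-\ell_x$ on $X$.

**Lemma 1.** *The set $R(f)$ is a countable union of sets $A$ with the following property. There are a ball $B=B(x_0,2\rho)\subset X$, a unit vector $e$ and a number $\delta\in(0,1/4)$ such that $A\subset B(x_0,\rho)$, the estimate of Definition 1 holds on $B$, and*

$$f(y)\ge\ell_x(y)\quad\text{whenever } x\in A,\ y\in B,\ y-x\in\Gamma, \tag{3}$$

*where $\Gamma=\{td\mid t\in\mathbf R,\ \|d-e\|\le2\delta\}$.*

**Proof.** Let $x\in R(f)$. For each integer $j$ with $B(x,1/j)\subset X$, let $W_j$ be the set of unit vectors $d$ such that $f(x+td)\ge\ell_x(x+td)$ for $|t|\le1/j$. These sets are closed and cover the unit sphere. By Baire's theorem one of them has nonempty relative interior.

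Hence we can choose $e$ in a fixed countable dense subset of the sphere, and a rational $\delta$, so that $f(y)\ge\ell_x(y)$ for $y\in B(x,1/j)\cap(x+\Gamma)$. Next choose rational $x_0$ and $\rho$ such that $x\in B(x_0,\rho)$, $B\subset B(x,1/j)$, and the estimate of Definition 1 holds on $B$. Collect into one set the points which received the same $(e,\delta,x_0,\rho)$. □

The next lemma is the main step of the upper bound. It shows that the gradient can oscillate strongly on $A$ in only a small proportion of the cubes of a grid.

**Lemma 2.** *Let $A$ be as in Lemma 1. Let $\mathcal Q_r$ be the family of half-open cubes of the standard grid of side $r$ which meet $A$, and put $\operatorname{osc}(Q)=\operatorname{diam}\nabla f(A\cap Q)$. Then, for all sufficiently small $r$ and all $\tau>0$,*

$$\#\{Q\in\mathcal Q_r\mid \operatorname{osc}(Q)>\tau\}\le C\,\frac{\omega(r)}{\tau^2r^{n-1}}, \tag{4}$$

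$$\sum_{Q\in\mathcal Q_r}\operatorname{osc}(Q)^n\le C\Lambda(r)^{n-1}\log\Lambda(r), \tag{5}$$

*where $C$ does not depend on $r$ or $\tau$.*

**Proof.** Let $\sqrt n\,r\le\rho$, so that all cubes of $\mathcal Q_r$ lie in $B$. Since $\operatorname{osc}(Q)\le\sqrt nL\omega(r)$, we may assume that $\tau\le\sqrt nL\omega(r)$.

Choose linearly independent unit vectors $u_1,\dots,u_n$ within distance $\delta$ of $e$. There is $c>0$ with $\max_i|pu_i|\ge c\|p\|$ for all $p\in\mathbf R^n$. Fix $u\in\{u_1,\dots,u_n\}$, and call a cube *marked* if it contains points $x^-,x^+\in A$ with

$$\nabla f(x^+)u-\nabla f(x^-)u>c\tau .$$

Every cube counted in (4) is marked for one of the $n$ choices of $u$. So it suffices to count the marked cubes.

Let $Q,Q'\in\mathcal Q_r$, $p\in Q$ and $q=p+su\in Q'$, where $s\ge\sqrt n\,r/\delta$. Take any $x\in A\cap Q$ and $y\in A\cap Q'$. Both vectors

$$q-x=s\Bigl(u+\frac{p-x}s\Bigr),\qquad p-y=-s\Bigl(u+\frac{y-q}s\Bigr)$$

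belong to $\Gamma$. By (3) and the mean-value theorem,

$$\ell_x(q)\le f(q)\le\ell_y(q)+nLr\omega(r),\qquad \ell_y(p)\le f(p)\le\ell_x(p)+nLr\omega(r).$$

Adding these inequalities gives

$$\nabla f(y)u\ge\nabla f(x)u-2nLr\omega(r)/s. \tag{6}$$

Put $T=C_1r\omega(r)/\tau$. We choose $C_1$, independently of $r$ and $\tau$, so large that $T\ge\sqrt n\,r/\delta$ and $2nLr\omega(r)/T\le c\tau/2$.

Consider points $p_1,\dots,p_M$ of marked cubes which lie on one line parallel to $u$, are ordered in the direction $u$, and have consecutive distances at least $T$. Let $x_i^\pm$ be the points associated with the cube containing $p_i$. By (6),

$$\nabla f(x_{i+1}^-)u\ge\nabla f(x_i^+)u-c\tau/2\ge\nabla f(x_i^-)u+c\tau/2 .$$

Since $\nabla f$ is bounded on $B$ and $\tau$ is bounded above, $M\le C/\tau$. Taking such a family with the largest possible $M$, we see that the line meets the union of the marked cubes in a set of length at most $CT/\tau$. By Fubini's theorem this union has volume at most $Cr\omega(r)/\tau^2$. Division by $r^n$ proves (4).

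The cubes with $\operatorname{osc}(Q)\le r$ contribute at most $C$ to the sum in (5). The remaining cubes fall into at most $C\log\Lambda(r)$ classes of the form $\tau<\operatorname{osc}(Q)\le2\tau$, where $\tau=2^jr\le\sqrt nL\omega(r)$. By (4), and because $n\ge2$, each class contributes at most

$$C\tau^{n-2}\omega(r)r^{1-n}\le C\Lambda(r)^{n-1}.$$

This proves (5). □

The following covering argument is the one behind the coarea inequality [7, 2.10.25].

**Lemma 3.** *Let $E_w\subset\mathbf R^n$, $w\in\mathbf R^N$. Suppose that for each small $r$ there are finitely many cubes $Q$ of side $r$ and measurable sets $Y_Q\subset\mathbf R^N$ such that*

$$E_w\subset\bigcup\{Q\mid w\in Y_Q\}\ \text{ for all }w,\qquad \sum_Q\operatorname{vol}Y_Q\le C\Lambda(r)^{n-1}\log\Lambda(r).$$

*Then $\dim_\omega E_w\le n-1$ for almost every $w$.*

**Proof.** Let $M_r(w)$ be the number of cubes $Q$ with $w\in Y_Q$, and let $\sigma>n-1$. Since $\Lambda(\sqrt n\,r)\ge\Lambda(r)/\sqrt n$,

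$$\int M_r(w)\Lambda(\sqrt n\,r)^{-\sigma}\,dw\to0\quad\text{as }r\to+0.$$

Fatou's lemma, applied along a sequence $r\to0$, gives $\mathcal H_\omega^\sigma(E_w)=0$ for almost every $w$. Now let $\sigma$ decrease to $n-1$ along a sequence. □

**Theorem 1** *(Upper bound). Let $X\subset\mathbf R^n$ be open, $n\ge2$, let $\omega$ be a non-Lipschitz modulus, and let $f_0,\dots,f_m\in C^{1,\omega}(X)$. Then, for almost every $(v,b)$, the KKT points of* (P$_{v,b}$) *which are radial local minimizers form a set of $\omega$-dimension at most $n-1$. In particular, this bound holds for the KKT points which are parabolic local minimizers.*

**Proof.** First consider the points $x$ at which no constraint is active. They satisfy $x\in R(f_0)$ and $\nabla f_0(x)=v$. Let $A$ be one of the sets given by Lemma 1 for $f_0$. For $Q\in\mathcal Q_r$, let $Y_Q$ be a ball of radius $\operatorname{osc}(Q)$ containing $\nabla f_0(A\cap Q)$. By (5) and Lemma 3, the set $\{x\in A\mid\nabla f_0(x)=v\}$ has $\omega$-dimension at most $n-1$ for almost every $v$.

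Now consider the KKT points with an active constraint. Cover $X$ by countably many closed balls $B\subset X$ on which all the functions satisfy the estimate of Definition 1. Fix such a ball, an integer $M$, and a set $J\subset\{1,\dots,m\}$ with $k\ge1$ elements. For $w=(v,(b_i)_{i\in J})$, let $E_w$ be the set of $x\in B$ such that

$$f_i(x)=b_i\ \ (i\in J),\qquad v\in S(x):=\Bigl\{\nabla f_0(x)+\sum_{i\in J}\lambda_i\nabla f_i(x)\Bigm|0\le\lambda_i\le M\Bigr\}.$$

At most $Cr^{-n}$ grid cubes $Q$ meet $B$. In each of them choose $x_Q\in Q\cap B$. If $E_w$ meets $Q$, then

$$|b_i-f_i(x_Q)|\le Cr\ \ (i\in J),\qquad \operatorname{dist}(v,S(x_Q))\le C\omega(r).$$

Let $Y_Q$ be the set of $w$ satisfying these inequalities. The sets $S(x_Q)$ are uniformly bounded, and each lies in an affine subspace of dimension at most $k$. Hence

$$\operatorname{vol}Y_Q\le Cr^k\omega(r)^{\max(n-k,0)}.$$

Since $k\ge1$, the sum of these volumes is at most $C\Lambda(r)^{n-1}$ for small $r$, and Lemma 3 applies again.

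There are only countably many choices of $A$, $B$, $M$ and $J$, so the theorem follows. □

**Remark 1.** The restriction to KKT points is automatic when $m=0$. It is also automatic at points where the Mangasarian–Fromovitz constraint qualification holds. Indeed, at a radial local minimizer there is no direction in which the objective and all active constraints have negative derivatives, so Gordan's theorem yields Fritz John multipliers. The constraint qualification then makes the multiplier of the objective positive.

## 3. Construction of the objective function

We build a function $f_*$ from quadratic pieces placed on a Cantor set. Each cell of the construction contains a lattice of flat clusters of smaller cells. The lattice will guarantee that, for any small perturbation, some cluster is nearly stationary. The clusters are $(n-1)$-dimensional, which produces the required dimension. Finally, the lattice and the clusters are deformed slightly from one level to the next, so that every fixed ray eventually misses the neighbouring cells.

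In this section and the next, constants do not depend on the level $k$.

**The scales.** For large integers $k$ choose $r_k\in(0,1/20)$ with $\Lambda(r_k)=2^{k^3}$. The sequence $r_k$ decreases, and $r_k\le\omega(1)2^{-k^3}$. Put

$$a_k=2^{k^3-5k},\qquad \rho_k=a_kr_k=2^{-5k}\omega(r_k),$$

$$s_k=4^kr_k,\qquad l_k=\frac{\rho_k}{12n\,a_{k-1}},\qquad N_k=\lfloor4^{-k}l_k/s_k\rfloor .$$

Here $r_k$ will be the radius of a cell, $s_k$ the spacing inside a cluster, and $l_k$ the spacing between clusters. The definitions give

$$\rho_{k+1}\le\frac{\rho_k}{32},\qquad l_k\le\frac{r_{k-1}}{384n},\qquad \log_2N_k=3k^2+O(k). \tag{7}$$

Let $V_k$ be the sum of the identity matrix $I$ and the $n\times n$ matrix whose $(i,j)$ entry is $k^{-(n(i-1)+j)}$.

**Lemma 4.** *For all nonzero $p,d\in\mathbf R^n$ we have $2^k|p\,V_kd|\to\infty$ as $k\to\infty$.*

**Proof.** We have $p\,V_kd=P(1/k)$, where

$$P(t)=pd+\sum_{i,j}p_id_jt^{n(i-1)+j}.$$

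The exponents in the sum are distinct and positive, so $P$ is a nonzero polynomial of degree at most $n^2$. Hence $|P(1/k)|\ge ck^{-n^2}$ for some $c>0$ and all large $k$. □

Fix $k_0$ so large that $r_k$ is defined for $k\ge k_0$ and, for $k>k_0$, the inverse $U_k=V_k^{-1}$ exists and

$$\|V_k-I\|\le\tfrac1{10},\quad\|U_k-I\|\le\tfrac1{10},\quad N_k\ge2,\quad a_k\ge2a_{k-1},\quad 4^k\ge100n .$$

Then $r_k\le s_k\le4^{-k}l_k$, and

$$\|s_k\nu\|\le n4^{-k}l_k\le l_k/100\quad\text{if }\max_i|\nu_i|\le N_k. \tag{8}$$

**The cells.** The only *centre of level $k_0$* is the origin. For $k>k_0$, the centres of level $k$ are the *children* of the centres $c$ of level $k-1$, that is, the points

$$c+U_k(l_kw+s_k\nu), \tag{9}$$

where

$$w\in\mathbf Z^n,\quad\|l_kU_kw\|\le\tfrac34r_{k-1},\qquad \nu\in\{0,\dots,N_k\}^{n-1}\times\{0\}.$$

The children with a common $w$ form a cluster. A *cell of level $k$* is a ball $B(c,r_k)$, where $c$ is a centre of level $k$.

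By (7) and (8), the ball of radius $6r_k$ about a child of $c$ lies in $B(c,r_{k-1})$. Children with different pairs $(w,\nu)$ are at distance at least $s_k/2>12r_k$. By induction, the balls of radius $6r_k$ about the centres of level $k$ are pairwise disjoint. In particular, different cells of level $k$ are more than $10r_k$ apart.

Let $K$ be the compact set of points which belong to a cell of every level. For $x\in K$, let $c_k(x)$ be the centre of the cell of level $k$ containing $x$.

**The quadratic pieces.** Choose $\Phi\in C^\infty(\mathbf R^n)$, supported in the interior of $B(0,6)$, with $\Phi(z)=\frac12\|z\|^2+3z_1$ on $B(0,5)$. Put

$$F_k(z)=a_kr_k^2\sum_c\Phi\Bigl(\frac{z-c}{r_k}\Bigr),$$

where $c$ runs over the centres of level $k$. Then

$$\nabla F_k(z)=a_k(z-c)+3\rho_ke_1\quad\text{for }z\in B(c,5r_k). \tag{10}$$

Everywhere we have $|F_k|\le C\rho_kr_k$, $\|\nabla F_k\|\le C\rho_k$ and $\|\nabla^2F_k\|\le Ca_k$. Consequently,

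$$\|\nabla F_k(y)-\nabla F_k(z)\|\le C2^{-5k}\min\{\omega(r_k),\Lambda(r_k)\|y-z\|\}\le C2^{-5k}\omega(\|y-z\|).$$

Thus $\sum_kF_k\in C^{1,\omega}(\mathbf R^n)$. For $k>k_0$ the support of $F_k$ lies in the cells of level $k-1$. So the sum is locally finite, and hence $C^\infty$, outside $K$.

We also need a penalty for leaving $K$, given by a standard Whitney-type construction. Write $\Delta(z)=\operatorname{dist}(z,K)$.

**Lemma 5.** *There is a nonnegative function $D\in C^{1,\omega}(\mathbf R^n)$, of class $C^\infty$ outside $K$, such that $D$ and $\nabla D$ vanish on $K$ and*

$$D(z)\ge\tfrac14\Delta(z)\,\omega(\Delta(z))\quad\text{if }\Delta(z)\le1. \tag{11}$$

**Proof.** For $j\ge0$, mollify the indicator function of $\{\Delta\ge3\cdot2^{-j-2}\}$ at the scale $2^{-j-3}$. This gives a smooth function $0\le\chi_j\le1$ which equals $0$ on $\{\Delta\le2^{-j-1}\}$ and $1$ on $\{\Delta\ge2^{-j}\}$, with $\|\nabla\chi_j\|\le C2^j$ and $\|\nabla^2\chi_j\|\le C4^j$. Put

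$$D=\sum_{j\ge0}2^{-j}\omega(2^{-j})\chi_j .$$

The term with $2^{-j}\le\Delta(z)<2^{1-j}$ gives (11). Clearly $D=0$ on $K$. Near a point outside $K$, all but at most one of the terms are constant. Hence $D$ is smooth there, and

$$D\le C\Delta\,\omega(\Delta),\qquad\|\nabla D\|\le C\omega(\Delta),\qquad\|\nabla^2D\|\le C\Lambda(\Delta).$$

The first two estimates show that $D\in C^1(\mathbf R^n)$ and $\nabla D=0$ on $K$.

If $\max\{\Delta(y),\Delta(z)\}\le2\|y-z\|$, the second estimate gives $\|\nabla D(y)-\nabla D(z)\|\le C\omega(\|y-z\|)$. Otherwise $\Delta\ge\|y-z\|$ on the segment $[y,z]$, and the third estimate gives the same inequality. □

Define

$$f_*(z)=-3\rho_{k_0}z_1+\sum_{k\ge k_0}F_k(z)+D(z).$$

This function belongs to $C^{1,\omega}(\mathbf R^n)$ and is $C^\infty$ outside $K$.

**Lemma 6** *(Growth near a ray). Let $x\in K$, $\|d\|=1$ and $\varepsilon>0$. Then the following holds for all sufficiently large $k$. If*

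$$z=x+tu,\qquad 4r_k<t\le4r_{k-1},\qquad\|u\|=1,\qquad\|u-d\|\le t^\varepsilon,$$

*then*

$$f_*(z)-f_*(x)-\nabla f_*(x)(z-x)\ge\tfrac14a_{k-1}t^2. \tag{12}$$

**Proof.** For $j<k$, both $x$ and $z$ lie in $B(c_j(x),5r_j)$. By (10), $F_j$ contributes exactly $a_jt^2/2$ to the left-hand side of (12). For $j\ge k$, the contribution of $F_j$ is at least $-C\rho_jt$. By (7), the left-hand side of (12) is therefore at least

$$\tfrac12a_{k-1}t^2-C_2\rho_kt+D(z) \tag{13}$$

for some constant $C_2$. Put $C_3=48nC_2$. If $t\ge C_3l_k=4C_2\rho_k/a_{k-1}$, then (12) follows.

Now let $t<C_3l_k$. We claim that, for large $k$,

$$\Delta(z)\ge2^{-k}t. \tag{14}$$

Once this is proved, (11) gives

$$D(z)\ge\tfrac14\,4^{-k}t\,\omega(r_k)=2^{3k-2}\rho_kt\ge C_2\rho_kt$$

for large $k$, and (12) again follows from (13).

Suppose that (14) fails, and take $y\in K$ with $\|z-y\|<2^{-k}t$. Then

$$2r_k<t/2<\|y-x\|\le2t\le8r_{k-1}.$$

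So $x$ and $y$ lie in the same cell of level $k-1$ and in different cells of level $k$. By (9),

$$V_k(y-x)=l_kw+s_k\nu+\xi,\qquad\|\xi\|\le3r_k, \tag{15}$$

where $w\in\mathbf Z^n$, $\nu\in\mathbf Z^{n-1}\times\{0\}$, $\max_i|\nu_i|\le N_k$ and $(w,\nu)\ne(0,0)$. The vector (15) has norm at most $3t$. Moreover, $t^\varepsilon\le(4r_{k-1})^\varepsilon\le2^{-k}$ for large $k$, and therefore

$$\|V_k(y-x)-tV_kd\|\le3\cdot2^{-k}t. \tag{16}$$

There are two cases.

(i) Let $w=0$. Then $\nu\ne0$, so $s_k-3r_k\le3t$ and $r_k\le C4^{-k}t$. Since $e_n\nu=0$, relations (15) and (16) give $|e_nV_kd|\le C2^{-k}$.

(ii) Let $w\ne0$. By (8),

$$\|s_k\nu+\xi\|\le(n+3)4^{-k}l_k\le l_k/2.$$

Hence $l_k\|w\|\le6t$, which gives both $l_k\le6t$ and $\|w\|\le6C_3$. For each nonzero integer vector $w$ with $\|w\|\le6C_3$, fix a unit vector $p_w$ orthogonal to $w$. Relations (15) and (16) give $|p_wV_kd|\le C2^{-k}$.

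The vectors $e_n$ and $p_w$ form a finite set which does not depend on $k$ or $z$. By Lemma 4, neither case can occur for large $k$. This proves (14). □

In particular, $f_*''(x,d)=+\infty$ for $x\in K$ and $d\ne0$. Thus $f_*$ is second-order directionally differentiable on $\mathbf R^n$ in the sense of [9].

## 4. Failure of the sufficient conditions under perturbations

We first treat small perturbations. Call $g\in C^1(\mathbf R^n)$ *small* if $\|\nabla g(0)\|\le\rho_{k_0}/4$ and, for every $k\ge k_0$,

$$\|\nabla g(y)-\nabla g(z)\|\le\tfrac18a_ks\quad\text{whenever }\|y-z\|\le s,\quad r_{k+1}\le s\le1. \tag{17}$$

**Lemma 7.** *If $g$ is small, then there is a compact set $E\subset K$ with $\dim_\omega E\ge n-1$ such that every point of $E$ is stationary for $f_*+g$, and no point of $E$ is a local minimizer of $f_*+g$.*

**Proof.** Put

$$G_k(z)=g(z)-3\rho_{k_0}z_1+\sum_{j=k_0}^kF_j(z),\qquad A_k=\sum_{j=k_0}^ka_j\in[a_k,2a_k].$$

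By (10), for $y,z$ in the same cell of level $k$,

$$\nabla G_k(y)-\nabla G_k(z)=A_k(y-z)+\nabla g(y)-\nabla g(z). \tag{18}$$

*Step 1. Selection of the cells.* Call a centre $c$ of level $k$ *good* if $\|\nabla G_k(c)\|\le\rho_k/4$. The centre of level $k_0$ is good, because $\nabla G_{k_0}(0)=\nabla g(0)$. We show that every good centre $c$ has a whole cluster of good children.

Consider the continuous map

$$\Psi(y)=y-A_k^{-1}\bigl(\nabla G_k(y)+3\rho_{k+1}e_1\bigr).$$

For $y\in B(c,r_k/2)$, relations (7), (17) and (18) give

$$\|\Psi(y)-c\|\le a_k^{-1}\Bigl(\frac14+\frac18+\frac3{32}\Bigr)\rho_k<\frac{r_k}2 .$$

By Brouwer's theorem there is $y^*\in B(c,r_k/2)$ with $\nabla G_k(y^*)=-3\rho_{k+1}e_1$.

Let $w\in\mathbf Z^n$ be a nearest integer point to $V_{k+1}(y^*-c)/l_{k+1}$. Then

$$\|c+l_{k+1}U_{k+1}w-y^*\|\le\tfrac{11}{20}\sqrt n\,l_{k+1}\le\tfrac12nl_{k+1}.$$

By (7), this $w$ is admissible in (9). By (8), every child $c'$ in the corresponding cluster satisfies $\|c'-y^*\|\le nl_{k+1}$. Using (10), (17) and (18), we obtain

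$$\|\nabla G_{k+1}(c')\|=\|\nabla G_k(c')-\nabla G_k(y^*)\|\le3a_knl_{k+1}=\rho_{k+1}/4 .$$

So the whole cluster is good.

From this cluster we select the $N_{k+1}^{n-1}$ children with $\nu\in\{0,\dots,N_{k+1}-1\}^{n-1}\times\{0\}$. Start at level $k_0$ and repeat this for every selected centre. Let $E$ be the compact set of points which belong to a selected cell of every level.

For $x\in E$, relations (17) and (18) give $\|\nabla G_k(x)\|\le4\rho_k\to0$. Since $\nabla D(x)=0$, the point $x$ is stationary for $f_*+g$.

*Step 2. The dimension of $E$.* Let $\mu$ be the probability measure on $E$ which gives equal mass to the selected cells of each level. By (7), the mass of such a cell of level $k$ is

$$\prod_{j=k_0+1}^kN_j^{-(n-1)}=2^{-(n-1)k^3+O(k^2)} .$$

In particular, $\mu$ has no atoms. A closed set $W$ with $r_{k+1}\le\operatorname{diam}W<r_k$ meets at most one cell of level $k$. Hence, for $0<\sigma<n-1$,

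$$\mu(W)\le C_\sigma2^{-\sigma(k+1)^3}\le C_\sigma\Lambda(\operatorname{diam}W)^{-\sigma}.$$

Summing over any fine cover of $E$ gives $\mathcal H_\omega^\sigma(E)\ge1/C_\sigma$. Thus $\dim_\omega E\ge n-1$.

*Step 3. No point of $E$ is a local minimizer.* Let $x\in E$ and $k>k_0$, and put $h=s_kU_ke_1$. The selected children have $\nu_1<N_k$, so $c_k(x)+h$ is also a child of $c_{k-1}(x)$.

The offsets in (9) do not depend on the parent. Therefore $x+h\in K$, and $c_j(x+h)=c_j(x)+h$ for all $j\ge k$. It follows that $F_j(x+h)=F_j(x)$ for $j\ge k$, and that $D(x+h)=D(x)=0$. By (17) and (18),

$$(f_*+g)(x+h)-(f_*+g)(x)=G_{k-1}(x+h)-G_{k-1}(x)\le\nabla G_{k-1}(x)h+2a_{k-1}\|h\|^2. \tag{19}$$

Since $x$ is stationary, (7) and (10) give

$$\nabla G_{k-1}(x)=-\sum_{j\ge k}\nabla F_j(x)=-3\rho_ke_1+\zeta,\qquad\|\zeta\|\le\rho_k+4\sum_{j>k}\rho_j\le1.2\rho_k .$$

We have $e_1h\ge0.9s_k$ and $\|h\|\le1.1s_k$. Hence $\nabla G_{k-1}(x)h\le-\rho_ks_k$, whereas

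$$2a_{k-1}\|h\|^2\le3a_{k-1}l_ks_k=\frac{\rho_ks_k}{4n}.$$

So the difference in (19) is negative. Since $h\to0$ as $k\to\infty$, the point $x$ is not a local minimizer. □

We now remove the smallness assumption.

**Definition 3.** The class $\mathcal G_\omega$ consists of the functions $g\in C^1(\mathbf R^n)$ for which there are $L>0$ and $\theta\in[0,1)$ such that

$$\|\nabla g(y)-\nabla g(z)\|\le Ls\Lambda(s)^\theta\quad\text{whenever }\|y-z\|\le s,\quad0<s\le1 .$$

This class contains every function with globally Lipschitz gradient, in particular all linear and quadratic functions. For $\omega(r)=r^\alpha$ it contains every function whose gradient is globally Hölder with an exponent $\beta\in(\alpha,1]$.

**Theorem 2** *(Lower bound). Let $n\ge2$ and let $\omega$ be a non-Lipschitz modulus. There is a function $f\in C^{1,\omega}(\mathbf R^n)$, second-order directionally differentiable on $\mathbf R^n$ with infinite values allowed, which has the following property. For every $g\in\mathcal G_\omega$ and every $M\in\mathbf R$, there is a compact set $E\subset\{x\mid x_1>M\}$ with $\dim_\omega E\ge n-1$ such that, for $\varphi=f+g$ and every $x\in E$:*

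(a) *$\nabla\varphi(x)=0$, and $\varphi''(x,d)=+\infty$ for all $d\neq0$;*

(b) *for every curve $\gamma(t)=x+t^\kappa d+O(t^{\kappa'})$ with $d\ne0$ and $0<\kappa<\kappa'$,*

$$\lim_{t\to+0}\frac{\varphi(\gamma(t))-\varphi(x)}{\|\gamma(t)-x\|^2}=+\infty;$$

(c) *$x$ is not a local minimizer of $\varphi$.*

The curves in (b) include all nonconstant analytic arcs starting at $x$. In particular, every $x\in E$ is an isolated parabolic local minimizer of order two.

**Proof.** Choose $\chi\in C^\infty(\mathbf R^n)$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Put

$$f(z)=\sum_{j\ge1}j^2\,(\chi f_*)(z-3je_1).$$

The supports of the terms are disjoint and form a locally finite family, and $K\subset B(0,1/20)$. By Section 3, $f$ belongs to $C^{1,\omega}(\mathbf R^n)$ and is second-order directionally differentiable.

Let $g\in\mathcal G_\omega$ and put $g_j(z)=j^{-2}g(z+3je_1)$. Definition 3 gives $\|\nabla g(3je_1)\|=O(j)$, so $\nabla g_j(0)\to0$. For $\|y-z\|\le s$ and $r_{k+1}\le s\le1$, it also gives

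$$\|\nabla g_j(y)-\nabla g_j(z)\|\le Lj^{-2}\,2^{\theta(k+1)^3}s .$$

Since $\theta<1$, the sequence $2^{\theta(k+1)^3}/a_k$ is bounded. Hence $g_j$ is small for all large $j$. Fix such a $j$ with $3j-1>M$.

Let $E_0$ be the set given by Lemma 7 for $g_j$, and put $E=E_0+3je_1$. On $B(0,1/2)$ we have

$$\varphi(z+3je_1)=j^2\bigl(f_*(z)+g_j(z)\bigr).$$

It therefore suffices to verify (a)–(c) for $f_*+g_j$ at the points $x\in E_0$. Lemma 7 gives stationarity and (c).

Let $\gamma$ be as in (b), put $\tau=\|\gamma(t)-x\|$, and fix $0<\varepsilon<(\kappa'-\kappa)/\kappa$. For small $t>0$ we have $\tau>0$ and

$$\Bigl\|\frac{\gamma(t)-x}\tau-\frac d{\|d\|}\Bigr\|\le\tau^\varepsilon .$$

Define $k$ by $4r_k<\tau\le4r_{k-1}$, so that $k\to\infty$ as $t\to+0$. By Lemma 6, the first-order Taylor remainder of $f_*$ at $x$, evaluated at $\gamma(t)$, is at least $a_{k-1}\tau^2/4$. By (17), the remainder of $g_j$ is at least $-a_{k-1}\tau^2/8$. Since $x$ is stationary,

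$$(f_*+g_j)(\gamma(t))-(f_*+g_j)(x)\ge\tfrac18a_{k-1}\tau^2 .$$

As $a_{k-1}\to\infty$, this proves (b). The choice $\gamma(t)=x+td$ completes the proof of (a). □

We now state the two theorems for Hölder classes. These classes are understood locally, and $C^{1,0}$ means $C^1$.

**Theorem 3.** *Let $n\ge2$, $m\ge0$ and $0\le\alpha<1$.*

(a) *If $f_0,\dots,f_m\in C^{1,\alpha}(X)$, then for almost every $(v,b)$ the KKT points of* (P$_{v,b}$) *which are parabolic local minimizers form a set of Hausdorff dimension at most $(n-1)(1-\alpha)$.*

(b) *There are $f_0\in C^{1,\alpha}(\mathbf R^n)$ and linear functions $f_1,\dots,f_m$ with the following property. Consider the strictly feasible points of* (P$_{v,b}$) *at which the objective satisfies* (1)*, which are isolated parabolic local minimizers of order two, and which are not local minimizers. Their Hausdorff dimension is at least $(n-1)(1-\alpha)$ for every $(v,b)$, with equality for almost every $(v,b)$. The lower bound remains true if $-vx$ is replaced by any function whose gradient is globally Hölder with an exponent $\beta\in(\alpha,1]$.*

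**Proof.** Let $\alpha>0$ and take $\omega(r)=r^\alpha$. Part (a) follows from Theorem 1 and (2). For (b), let $f_0$ be the function of Theorem 2 and put $f_i(x)=-x_1$. Choose $M$ with $M\ge-b_i$ for all $i$. Then the set $E$ of Theorem 2 is strictly feasible, which gives the lower bound. Equality for almost every $(v,b)$ follows from (a).

Let $\alpha=0$. On each closed ball in $X$, the gradients have a common concave modulus of continuity. Adding $\sqrt r$ to it gives a non-Lipschitz modulus $\omega$. Since $1/\Lambda(r)\ge r$ for small $r$, we have $\dim_H\le\dim_\omega$. Part (a) follows by applying Theorem 1 in the interiors of countably many such balls.

For (b), take $\omega(r)=1/\log(1/r)$ on $(0,e^{-2}]$ and $\omega(r)=1/2$ for larger $r$. Then $\dim_\omega=\dim_H$. Taking $1-\beta<\theta<1$ in Definition 3 shows that $\mathcal G_\omega$ contains every function with globally $\beta$-Hölder gradient. The rest of the argument is unchanged. □

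## 5. Comparison remarks

The points in Theorem 3(b) satisfy the multiplier conditions of [9, Theorems 9 and 12] with $\lambda_0=1$ and $\lambda_1=\dots=\lambda_m=0$. Theorem 2 therefore limits possible improvements of those results in three ways.

1. The class $C^{1,1}$ in [9, Theorem 9] cannot be replaced by $C^{1,\omega}$ for any non-Lipschitz modulus $\omega$.
2. This remains so if one may first choose a perturbation with globally Lipschitz gradient, however large. In particular, the generic results for smooth and semi-algebraic problems [6,11] have no counterpart for the sufficiency of (1) in these classes.
3. Replacing the parabolas of [9, Section 5] by polynomial curves of any degree, or by all analytic arcs, removes none of the points constructed here.

The counterexample in [9, Example 4] concerns one point, which is still a non-strict minimizer, and it disappears after almost every linear perturbation. We know of no earlier example in which the failure persists under all linear perturbations, and of no earlier sharp dimension bound for parabolic local minimizers.

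For the set of all stationary points of $f(x)-vx$, with $f\in C^{1,\alpha}$ and $0<\alpha<1$, the coarea argument gives the dimension bound $n(1-\alpha)$ for almost every $v$; see [7,8] for general estimates of this kind. That bound cannot be lowered for stationary points. By [1], there is an $\alpha$-Hölder function $\psi$ on $[0,1]$ whose level sets have dimension $1-\alpha$ for a set of levels of positive measure. For $f(x)=\sum_i\int_0^{x_i}\psi$, the stationary sets are products of $n$ level sets of $\psi$. Thus minimality along lines lowers the worst-case generic dimension by exactly $1-\alpha$, and minimality along analytic arcs lowers it no further.

Some of the tools have close precedents. The use of Baire's theorem to obtain a uniform cone of directions is familiar from the study of functions which are continuous on every line. So is the use of Cantor sets near which lines miss an exceptional region; see [5,13] and the references there. The nested selection in Lemma 7, which is stable under perturbations, resembles the covering mechanism of the blenders of Bonatti and Díaz [4]. Step 2 of that lemma is the mass distribution principle.

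Two restrictions should be kept in mind. Theorem 1 says nothing about Fritz John points which have no KKT multipliers. Theorem 2, like the example in [9], uses infinite values of the second-order directional derivative. It makes no claim about the narrower setting, adopted for instance in [12], in which these derivatives must be finite.
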